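\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}

\title[Perturbed projection and contraction algorithms]{A short proof of the convergence of projection and contraction algorithms with perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Dong, Gibali, Jiang and Ke that projection and contraction algorithms for monotone variational inequalities converge weakly under outer and bounded perturbations. Their four algorithms are reduced to a common form before any estimate is made. One inequality, in which no perturbation appears, then yields both the convergence and the $O(1/t)$ rate. The original proof tacitly assumes that the step sizes $\beta_k$ are bounded away from zero. In a separate final section we show that the exact requirement is $\sum_k\beta_k^2=\infty$.
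\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\Hs$ and let $F:\Hs\to\Hs$. The variational inequality (VI) problem asks for $x^*\in C$ with
\begin{equation}\label{vi}
\langle F(x^*),z-x^*\rangle\ge0,\quad\forall z\in C.
\end{equation}

Like the extragradient method of Korpelevich \cite{Kor}, the projection and contraction algorithms (PC-algorithms) of He \cite{He} and Sun \cite{Sun} begin each iteration with a prediction
\begin{equation}\label{pred}
y^k=P_C(x^k-\beta_kF(x^k)).
\end{equation}
The step size $\beta_k>0$ has to satisfy, for a fixed $\nu\in(0,1)$,
\begin{equation}\label{beta}
\beta_k\|F(x^k)-F(y^k)\|\le\nu\|x^k-y^k\|.
\end{equation}
One then forms
\begin{align}
d^k&=x^k-y^k-\beta_k(F(x^k)-F(y^k)),\label{d}\\
\rho_k&=\langle x^k-y^k,d^k\rangle/\|d^k\|^2\qquad(\rho_k=1\text{ if }d^k=0),\label{rho}
\end{align}
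and, for a fixed $\gamma\in(0,2)$, takes as the next iterate one of the points
\begin{align}
\text{(PC-algorithm I)}\qquad q^k&=x^k-\gamma\rho_kd^k,\label{I}\\
\text{(PC-algorithm II)}\qquad q^k&=P_C(x^k-\gamma\rho_k\beta_kF(y^k)).\label{II}
\end{align}

Cai, Gu and He \cite{CGH} established convergence and an $O(1/t)$ rate in Euclidean spaces. Dong, Gibali, Jiang and Ke \cite{DGJK} studied perturbed versions of both algorithms in Hilbert spaces. The following conditions are involved.

\begin{condition}\label{c1}
The set $SOL(C,F)$ of solutions of \eqref{vi} is not empty.
\end{condition}

\begin{condition}\label{c2}
$F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\Hs$.
\end{condition}

\begin{condition}\label{c3}
$F$ is $L$-Lipschitz on $\Hs$ for some $L>0$.
\end{condition}

\begin{condition}\label{c4}
$\underline\beta:=\inf_k\beta_k>0$.
\end{condition}

Their main result \cite[Theorems 3.3, 3.9, 4.4 and 4.7]{DGJK} reads as follows.

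\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c4}, the iterates of PC-algorithms I and II with outer perturbations (Algorithms \ref{A1} and \ref{A2}) or with bounded perturbations (Algorithm \ref{A3}) converge weakly to a point of $SOL(C,F)$.
\end{theorem}

Condition \ref{c4} holds for constant steps and for the usual backtracking rule. It is not listed in \cite{DGJK}, but it is used there when a vanishing residual is divided by $\beta_k$ at the end of the proof of Theorem 3.3. With no such condition the statement is false (Example \ref{ex}).

The proof in \cite{DGJK} carries the perturbations through expansions of squared distances, algorithm by algorithm, and identifies the limit by the maximal monotonicity of the sum of $F$ and the normal cone of $C$. The frameworks of Giselsson \cite{Gis} and of B\`ui and Combettes \cite{BC} explain \eqref{I} as a relaxed projection onto a half-space. They too rely on maximal monotonicity, and \eqref{II} is not an update of that form. Svaiter \cite{Sva} treats summable errors for a large class of Fej\'er convergent methods, and reaches the extragradient method through $\varepsilon$-enlargements of maximal monotone operators.

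Our purpose is to prove Theorem \ref{main} with one computation and none of this theory. The point is that no perturbation needs to enter the computation. Each one either cancels, or enlarges the constant $\nu$, or is a summable displacement between two steps. Moreover, \eqref{I} and \eqref{II} differ only in the point at which one projection inequality is tested.

The ingredients are known. The parallel treatment of \eqref{I} and \eqref{II}, and the unperturbed form of Lemma \ref{key}, are due to He and his coauthors \cite{HWY,CGH}. Properties (a) and (b) of Definition \ref{def} form the relative error criterion of Solodov and Svaiter \cite{SS}. Passing summable errors through unsquared distances is the quasi-Fej\'er argument of \cite{Com} and \cite[Theorem 3.1]{Sva}. What we add is the reduction that lets one direct argument cover all the perturbed algorithms, and the sharp condition on their step sizes.

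Section \ref{s2} contains two classical facts. Outer perturbations are treated in Section \ref{s3} and bounded perturbations in Section \ref{s4}, which completes the proof of Theorem \ref{main}. Section \ref{s5} deduces the inertial versions. Section \ref{s6}, on which nothing earlier depends, weakens Condition \ref{c4} as far as possible.

\section{Preliminaries}\label{s2}

Let $D\subseteq\Hs$ be nonempty, closed and convex. The projection $P_D$ is nonexpansive and satisfies
\begin{equation}\label{proj}
\langle u-P_D(u),z-P_D(u)\rangle\le0,\quad\forall u\in\Hs,\ z\in D.
\end{equation}
For $q=P_D(x-h)$, this inequality can be rewritten as
\begin{equation}\label{three}
\|q-z\|^2\le\|x-z\|^2-\|x-q\|^2+2\langle h,z-q\rangle,\quad\forall z\in D.
\end{equation}
The second fact combines the arguments of Minty \cite{Min} and Opial \cite{Op}.

\begin{lemma}\label{MO}
Let $F$ be continuous and $SOL(C,F)\ne\emptyset$. Suppose that $\|x^k-x^*\|$ converges for every $x^*\in SOL(C,F)$, and that some points $y^k\in C$ satisfy $x^k-y^k\to0$ and
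\[
\limsup_{k\to\infty}\,\langle F(z),y^k-z\rangle\le0,\quad\forall z\in C.
\]
Then $\{x^k\}$ converges weakly to a point of $SOL(C,F)$.
\end{lemma}

\begin{proof}
The bounded sequence $\{x^k\}$ has a weak cluster point $p$, which is also one of $\{y^k\}$. Hence $p\in C$ and $\langle F(z),z-p\rangle\ge0$ for all $z\in C$. Replace $z$ by $p+s(z-p)$, divide by $s$ and let $s\downarrow0$ to get $p\in SOL(C,F)$. If $p'$ is also a weak cluster point, then $\|x^k-p'\|^2-\|x^k-p\|^2$ converges, and so does $\langle x^k,p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$.
\end{proof}

\section{Convergence under outer perturbations}\label{s3}

We recall Algorithms 3.1 and 3.7 of \cite{DGJK}. In both, $x^0\in\Hs$ is arbitrary and $\sum_k\|e_i^k\|<\infty$ for $i=1,2$. The perturbations may depend on the iterates.

\begin{algorithm}[PC-algorithm I with outer perturbations]\label{A1}
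Compute
\[
\tilde y^k=P_C(x^k-\beta_kF(x^k))+e_1^k,\qquad x^{k+1}=x^k-\gamma\rho_kd^k+e_2^k,
\]
where $\beta_k$, $d^k$ and $\rho_k$ obey \eqref{beta}--\eqref{rho} with $y^k:=\tilde y^k-e_1^k$.
\end{algorithm}

\begin{algorithm}[PC-algorithm II with outer perturbations]\label{A2}
Compute
\[
y^k=P_C(x^k-\beta_kF(x^k)+e_1^k),\qquad x^{k+1}=P_C(x^k-\gamma\rho_k\beta_kF(y^k)+e_2^k),
\]
where $\beta_k$ and $\rho_k$ obey \eqref{beta} and \eqref{rho} with
\[
d^k=x^k-y^k-\beta_k(F(x^k)-F(y^k))+e_1^k,
\]
and $\|e_1^k\|\le\mu\|x^k-y^k\|$ for a fixed $\mu\in[0,1-\nu)$.
\end{algorithm}

Only three properties of these algorithms matter.

\begin{definition}\label{def}
We call $\{x^k\}$ a \emph{PC-sequence} if there are $\theta\in[0,1)$ and, for each $k$, $y^k\in C$, $d^k\in\Hs$ and $\beta_k>0$ such that
\begin{itemize}
\item[(a)] $\langle d^k-\beta_kF(y^k),z-y^k\rangle\le0$ for all $z\in C$;
\item[(b)] $\|x^k-y^k-d^k\|\le\theta\|x^k-y^k\|$;
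\item[(c)] the numbers $\varepsilon_k:=\|x^{k+1}-q^k\|$ are summable, where $\rho_k$ is given by \eqref{rho} and $q^k$ by \eqref{I} or \eqref{II}.
\end{itemize}
\end{definition}

Both algorithms generate PC-sequences. Indeed, in each of them $y^k=P_C(u)$ and $d^k-\beta_kF(y^k)=u-y^k$ for the same point $u$, so (a) is \eqref{proj}. Property (b) follows from \eqref{beta}, with $\theta=\nu$ in Algorithm \ref{A1} and $\theta=\nu+\mu$ in Algorithm \ref{A2}. Finally, $\varepsilon_k\le\|e_2^k\|$ because $P_C$ is nonexpansive.

\begin{lemma}\label{key}
Let $F$ be monotone and put $c=\gamma(2-\gamma)/4$. Every PC-sequence satisfies $\rho_k\ge1/2$ and
\begin{equation}\label{one}
\|q^k-z\|^2+c\|d^k\|^2\le\|x^k-z\|^2-2\gamma\rho_k\beta_k\langle F(z),y^k-z\rangle,\quad\forall z\in C.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and put $\tau=\gamma\rho$. Squaring (b) gives $\|d\|^2\le2\langle x-y,d\rangle$, so $\rho\ge1/2$. We have $q=P_D(x-\tau g)$, where $(D,g)$ is $(\Hs,d)$ or $(C,\beta F(y))$. In both cases
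\[
\langle g,z-q\rangle\le\beta\langle F(y),z-y\rangle+\langle d,y-q\rangle:
\]
in the first case this is (a) at the point $z$, and in the second it is (a) at the point $q\in C$. Hence, by \eqref{three} and \eqref{rho},
\begin{align*}
\|q-z\|^2-\|x-z\|^2&+2\tau\beta\langle F(y),y-z\rangle\le2\tau\langle d,y-q\rangle-\|x-q\|^2\\
&=\tau^2\|d\|^2-2\tau\langle x-y,d\rangle-\|x-q-\tau d\|^2\\
&\le-\gamma(2-\gamma)\rho^2\|d\|^2\le-c\|d\|^2.
\end{align*}
Since $\langle F(y),y-z\rangle\ge\langle F(z),y-z\rangle$, this proves \eqref{one}.
\end{proof}

\begin{theorem}\label{conv}
Under Conditions \ref{c1}--\ref{c4}, every PC-sequence converges weakly to a point of $SOL(C,F)$. In particular, this holds for Algorithms \ref{A1} and \ref{A2}.
\end{theorem}

\begin{proof}
Let $x^*\in SOL(C,F)$. By \eqref{one} and \eqref{vi},
\begin{equation}\label{fejer}
c\|d^k\|^2\le\|x^k-x^*\|^2-\|q^k-x^*\|^2,
\end{equation}
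and therefore
\[
\|x^{k+1}-x^*\|-\varepsilon_k\le\|q^k-x^*\|\le\|x^k-x^*\|.
\]
So $\|x^k-x^*\|+\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Thus $\|x^k-x^*\|$ converges, and $\|q^k-x^*\|$ has the same limit. Now \eqref{fejer} gives $d^k\to0$, and (b) gives $\|x^k-y^k\|\le\|d^k\|/(1-\theta)\to0$. In particular $\{y^k\}$ is bounded.

For $z\in C$, monotonicity, (a) and Condition \ref{c4} yield
\[
\langle F(z),y^k-z\rangle\le\langle F(y^k),y^k-z\rangle\le\beta_k^{-1}\langle d^k,y^k-z\rangle\to0,
\]
and Lemma \ref{MO} applies.
\end{proof}

The rate comes from the same inequality.

\begin{theorem}\label{rate}
Under Conditions \ref{c1}--\ref{c4}, let $\{x^k\}$ be a PC-sequence and put
\[
\Upsilon_t=\sum_{k=0}^t\rho_k\beta_k,\qquad y_t=\frac1{\Upsilon_t}\sum_{k=0}^t\rho_k\beta_ky^k\in C.
\]
Then $\Upsilon_t\ge(t+1)\underline\beta/2$ and, for every $z\in C$,
\begin{equation}\label{gap}
\langle F(z),y_t-z\rangle\le\frac{\|x^0-z\|^2+2M}{2\gamma\Upsilon_t},\qquad M=\sup_k\|x^{k+1}-z\|\sum_{k=0}^\infty\varepsilon_k<\infty.
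\end{equation}
\end{theorem}

\begin{proof}
The bound on $\Upsilon_t$ follows from $\rho_k\ge1/2$, and $M<\infty$ because $\{x^k\}$ is bounded. Since $\|q^k-z\|^2\ge\|x^{k+1}-z\|^2-2\varepsilon_k\|x^{k+1}-z\|$, inequality \eqref{one} gives
\begin{equation}\label{tele}
\begin{aligned}
c\|d^k\|^2&+2\gamma\rho_k\beta_k\langle F(z),y^k-z\rangle\\
&\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+2\varepsilon_k\|x^{k+1}-z\|.
\end{aligned}
\end{equation}
Sum over $k=0,\dots,t$.
\end{proof}

As $\varepsilon_k\le\|e_2^k\|$, this contains \cite[Theorems 3.5 and 3.11]{DGJK} with the same constants. If the points $\tilde y^k$ of Algorithm \ref{A1} are averaged instead, the Cauchy--Schwarz inequality adds the term $\|F(z)\|\Upsilon_t^{-1}\sum_{k\le t}\rho_k\beta_k\|e_1^k\|$ found there.

\begin{remark}
Lemma \ref{key} does the work of Lemmas 3.2, 3.4, 3.8, 3.10 and 4.3 of \cite{DGJK} and of the separate distance estimates in their Theorems 3.3, 3.9 and 4.4. Their Lemmas 2.6 and 2.7, which control the errors inside squared distances, are not needed. The proofs above also use less than is assumed: $F$ need only be continuous, and $\{e_1^k\}$ need not be summable.
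\end{remark}

\section{Bounded perturbation resilience of the PC-algorithms}\label{s4}

An algorithm is bounded perturbation resilient if it still converges to a solution when each step is taken from $x^k+\lambda_kv^k$ instead of $x^k$, where $\{v^k\}$ is bounded, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$. For the PC-algorithms this leads to Algorithms 4.2 and 4.6 of \cite{DGJK}, which we state together.

\begin{algorithm}[PC-algorithms I and II with bounded perturbations]\label{A3}
Let $x^0\in\Hs$. Put $w^k=x^k+\lambda_kv^k$. Carry out \eqref{pred}--\eqref{rho} and then \eqref{I} or \eqref{II}, all with $w^k$ in place of $x^k$, and set $x^{k+1}=q^k$.
\end{algorithm}

\begin{theorem}\label{bpr}
Under Conditions \ref{c1}--\ref{c4}, the iterates of Algorithm \ref{A3} converge weakly to a point of $SOL(C,F)$. Moreover, \eqref{gap} holds with $\{w^k\}$ in place of $\{x^k\}$ and $\varepsilon_k=\lambda_{k+1}\|v^{k+1}\|$.
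\end{theorem}

\begin{proof}
The sequence $\{w^k\}$ satisfies (a) and (b) as in Algorithm \ref{A1}, and it satisfies (c) because $w^{k+1}-q^k=\lambda_{k+1}v^{k+1}$. Apply Theorems \ref{conv} and \ref{rate} to it, and note that $x^k-w^k\to0$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{remark}
In \cite[Theorems 4.5 and 4.8]{DGJK} the constant in the rate is written with the distances $\|x^k-z\|$ rather than $\|w^k-z\|$, and in that form the bound can fail. Take $C=[0,\infty)\subset\mathbb R$, $F\equiv1$, $\beta_k=1$, $\gamma=3/2$, $x^0=z=0$, $\lambda_0v^0=3/2$ and $v^k=0$ for $k\ge1$. Then every $x^k$ is $0$, so that constant vanishes. But $y^0=1/2$, so $\langle F(z),y_t-z\rangle>0$.
\end{remark}

\section{The inertial PC-algorithms}\label{s5}

The four inertial algorithms of \cite[Section 5]{DGJK} arise by taking
\[
e_i^k=\alpha_k^{(i)}(x^k-x^{k-1})\quad(i=1,2)\qquad\text{or}\qquad\lambda_kv^k=\alpha_k(x^k-x^{k-1})
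\]
in Algorithms \ref{A1}, \ref{A2} and \ref{A3}. The hypothesis made there is that the norms of these terms are summable, so weak convergence is a special case of Theorem \ref{main}. For the inertial form of Algorithm \ref{A2} we keep that algorithm's requirement $\mu<1-\nu$. (Theorem 5.3 of \cite{DGJK} has $\mu<\nu$, which we take to be a misprint.)

\section{The sharp condition on the step sizes}\label{s6}

We first show that no square-summable sequence of step sizes can be allowed.

\begin{example}\label{ex}
Let $\beta_k>0$ with $\sum_k\beta_k^2<\infty$, and choose $L>0$ such that $b_k:=L\beta_k\le\nu$ for all $k$. Let $C=\Hs=\mathbb R^2$, identified with $\mathbb C$, and let $F(x)=iLx$ be the usual rotation example. Conditions \ref{c1}--\ref{c3} and \eqref{beta} hold, and $SOL(C,F)=\{0\}$. Without perturbations, $d^k=ib_k(1-ib_k)x^k$ and $\rho_k=1/(1+b_k^2)$ for $x^k\neq0$, and both algorithms give
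\[
x^{k+1}=\frac{1+i(1-\gamma)b_k}{1+ib_k}\,x^k.
\]
Hence $|x^k|^2\ge|x^0|^2\exp(-\sum_jb_j^2)$, so $x^k\not\to0$ when $x^0\ne0$.
\end{example}

This is the only obstruction, as Br\'ezis and Lions \cite{BL} showed for the exact proximal point algorithm. We borrow from them the observation that a proximal step does not increase the norm of the residual.

\begin{theorem}\label{sharp}
Theorem \ref{conv}, and hence Theorem \ref{main}, remains true when Condition \ref{c4} is replaced by $\sum_k\beta_k^2=\infty$.
\end{theorem}

\begin{proof}
The first paragraph of the proof of Theorem \ref{conv} and inequality \eqref{tele} do not use Condition \ref{c4}. Summing \eqref{tele} with $z\in SOL(C,F)$ gives $\sum_k\|d^k\|^2<\infty$. Therefore
\begin{equation}\label{l2}
\sum_k\|x^k-y^k\|^2<\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\|d^k\|/\beta_k=0.
\end{equation}

Let $G$ be the set of pairs $(u,a)\in C\times\Hs$ such that
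\begin{equation}\label{G}
\langle F(u),u-z\rangle\le\langle a,u-z\rangle,\quad\forall z\in C.
\end{equation}
By (a), $(y^k,d^k/\beta_k)\in G$. Let $R(x)$ be the distance from $(x,0)$ to $G$ in the Hilbert space $\Hs\times\Hs$. Then $R$ is $1$-Lipschitz, and $\liminf_kR(x^k)=0$ by \eqref{l2}. We claim that
\begin{equation}\label{R}
R(q^k)^2\le R(x^k)^2+\|x^k-y^k\|^2.
\end{equation}

Drop the index $k$, put $\sigma=\gamma\rho\beta$ and take $(u,a)\in G$. The mapping $T(z)=z-u+\sigma F(z)$ is $1$-strongly monotone and $(1+\sigma L)$-Lipschitz, so $z\mapsto P_C(z-(1+\sigma L)^{-2}T(z))$ is a strict contraction. Let $u'$ be its fixed point and put $a'=(u-u')/\sigma$. By \eqref{proj}, $(u',a')\in G$. Adding \eqref{G} for the two pairs gives
\[
\sigma\langle a-a',a'\rangle=\langle a-a',u-u'\rangle\ge\langle F(u)-F(u'),u-u'\rangle\ge0,
\]
so $\|a'\|\le\|a\|$. Next, \eqref{one} at $z=u'$ and \eqref{G} for $(u',a')$ at $z=y$ give
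\begin{align*}
\|q-u'\|^2&\le\|x-u'\|^2+2\langle u-u',u'-y\rangle\\
&=\|x-u\|^2+2\langle u-u',x-y\rangle-\|u-u'\|^2\le\|x-u\|^2+\|x-y\|^2.
\end{align*}
Thus $R(q)^2\le\|x-u\|^2+\|a\|^2+\|x-y\|^2$, and the infimum over $(u,a)\in G$ yields \eqref{R}.

We have $R(x^{k+1})\le R(q^k)+\varepsilon_k$, and $\{R(q^k)\}$ is bounded. So, by \eqref{l2} and \eqref{R}, the increments $R(x^{k+1})^2-R(x^k)^2$ are bounded above by a summable nonnegative sequence. Hence $R(x^k)$ converges, necessarily to $0$. Choose $(u^k,a^k)\in G$ with $x^k-u^k\to0$ and $a^k\to0$. By monotonicity and \eqref{G},
\[
\langle F(z),u^k-z\rangle\le\langle a^k,u^k-z\rangle\to0,\quad\forall z\in C,
\]
and Lemma \ref{MO} applies with $u^k$ in place of $y^k$.
\end{proof}

\end{document}
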